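\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Neglecting Correlations\\ in the Active Perception Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that picks several views at once often adds up their individual information gains, which overstates what it will learn when the views overlap. He et al.\ treat this error as the move of an adversary and fit a correction in hindsight, but their regret bound keeps a term linear in the mission length. We ask how much neglected correlations must cost. Suppose that measurements are independent given the scene, and that the robot takes $R$ batches of $B$ views from a fixed set of $N$ candidates, knowing only the current expected gain of each single view. A randomized rule that multiplies together the successive gains of each view collects, in expectation, at least a fraction $1-1/e-(2\log N+1)/R$ of the information in the best fixed plan of $T=RB$ views. This holds for every prior, noise model and batch size. It is tight: for large batches and $N\ge T^4$, every policy needs $\Omega(\epsilon^{-1}\log N)$ rounds to come within a small $\epsilon$ of $1-1/e$, even if it is told its realized gains. Rules that judge a view by its current estimate alone can be held to about $1/B$ of the optimum, with nearly exact estimates and $\mathrm{poly}(T)$ candidates. If single-view gains are instead an unknown function of a binned estimate, and bounded realized gains are observed, our rule learns this function and comes within $\tilde O(\sqrt T)$ of the same $1-1/e$ benchmark. The main guarantee extends to robot teams that share a map but do not coordinate.
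\end{abstract}

\section{Introduction}

An exploring robot has to decide where to look before it knows what it will see~\cite{bajcsy}. The usual criterion is the expected information gain about the scene. Updating a map such as a neural radiance field is slow, so many views are chosen between two updates, and their joint information is hard to compute. A common shortcut is to score each view separately and add the scores. Ten views of one doorway then look as valuable as views of ten different rooms.

He, Tao, Spasojevic, Kumar and Chaudhari~\cite{he} study this error, together with errors in the individual scores, as a game between the robot and an adversary. Their robot compares each estimate with the gain that it realizes. From these comparisons it fits an \emph{improvement function} of a view's estimate and its position in the batch. Over $T$ steps their regret is $O(T^{3/4}+\lambda T+\Delta)$, where $\Delta$ is due to approximate planning and $\lambda$ bounds the residual error of the best improvement function. Overlap between views can make $\lambda$ as large as the gains themselves. They ask whether the term $\lambda T$ can be removed, which further arguments the improvement function should take, and how to use randomization. Behind these questions is a more basic one. \emph{Can a robot that never evaluates the overlap between two views still explore nearly as well as one that plans jointly?}

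We show that it can, and we determine how often it must replan. The idea is to use the \emph{revised} estimates that follow each batch. The adversary can spoil a random batch only by lowering the gains of most of the views from which the batch was drawn. Since the scene is fixed, those gains cannot recover on average. A robot that remembers the drops moves its weight to the remaining views, and among $N$ candidates this can happen only about $\log N$ times.

We assume that measurements are independent given the scene and that the candidates stay fixed. The robot takes $T=RB$ views in $R$ rounds of $B$. We compare its expected information over the whole mission with $\OPT$, that of the best fixed plan. This differs from the round-by-round benchmark of~\cite{he}. It is the benchmark for which greedy selection with joint gains has the ratio $1-1/e$~\cite{nwf,kg}, and that factor plays the role of $\Delta$. Our results are as follows.
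\begin{enumerate}
\item[(a)] Given exact single-view gains, a one-line \emph{product rule} collects $(1-1/e-\epsilon)\OPT$ once $R\ge(2\log N+1)/\epsilon$, whatever the batch size and the correlations (Theorem~\ref{thm:main}). If the estimates are accurate to a known factor $\kappa$, the constant becomes $1-e^{-1/\kappa}$.
\item[(b)] Suppose that single-view gains are an unknown function of the robot's binned estimates, and that realized gains are bounded and observed. Then the rule can learn the function as it explores, and it falls short of $(1-1/e)\OPT$ by only $\tilde O(\sqrt T)$ for a fixed batch size (Theorem~\ref{thm:learn}). Correlations contribute no term like $\lambda T$.
\item[(c)] For large batches and $N\ge T^4$, the number of rounds in (a) is optimal up to a constant, even among policies that see their realized gains (Theorem~\ref{thm:lower}).
\item[(d)] No rule that judges views by their current estimate and batch position has such a guarantee when estimates may err by a factor $1+1/T$. One model with $\mathrm{poly}(T)$ candidates holds all of these rules to $(1/B+5/T)\OPT$ (Theorem~\ref{thm:memory}).
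\end{enumerate}
Result (a) does not depend on how the scene is represented, and it needs neither Gaussianity nor adaptive submodularity. It also covers teams whose members choose paths independently. This paper is theoretical and reports no experiments.

\section{Related Work}

\underline{Methods that evaluate correlations:} When measurements are independent given the scene, mutual information is submodular and greedy selection is near-optimal~\cite{nwf,kg}. This underlies informative path planning~\cite{singh} and joint batch acquisition~\cite{batchbald}. Greedy also competes with adaptive policies under adaptive submodularity~\cite{gk}, but mutual information need not have that property, and greedy can then be far from the adaptive optimum~\cite{chen}. Parallel algorithms need only polylogarithmically many rounds of queries~\cite{bs,env} or of observations~\cite{ekm}. They evaluate the objective on large sets to which they have not committed, which our robot cannot do. In multi-robot planning, sequential allocation~\cite{singh} conditions each robot on the choices of its predecessors. Without any such information, a single greedy round guarantees only a fraction inversely proportional to the team size~\cite{grimsman}.

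\underline{Methods that neglect correlations:} Guarantees for taking the $B$ best views in each round depend on a parameter that limits their overlap~\cite{jm}. Neagu, Pemmaraju and Adhikari~\cite{neagu} recently found the exact worst case in terms of curvature. For unrestricted submodular objectives it is $1-(1-1/T)^R\le 1/B$. They give the same limit, with no dependence on $N$, for algorithms that see only the gains at their current set. Theorem~\ref{thm:main} shows that randomized policies escape this limit unless $N\ge(B/5)^R$. Kirsch et al.~\cite{kirsch} find empirically that sampling a batch from the current single-point scores often matches joint acquisition, and they ask when joint methods are worth their cost. Theorem~\ref{thm:memory} applies to their three samplers. Baykal et al.~\cite{baykal} use the history of scores through an experts algorithm. They bound regret in the scores, and not the joint information collected. To our knowledge, no constant-factor guarantee was known for large batches chosen from single-view gains under arbitrary correlations.

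\underline{Techniques that we borrow:} Our basic update is Fixed Share~\cite{hw} with logarithmic loss. Its multiplicative step is that of Cover's portfolio algorithm~\cite{cover}, its damped form follows Soft-Bayes~\cite{softbayes}, and its constrained form is a proportionally fair allocation~\cite{kelly}. Bounding the value of a batch by the marginal gains left after it is standard in parallel algorithms~\cite{bs,env}. Potentials in which each step either gains or learns appear in online set cover~\cite{gkl}, and our confidence bounds follow~\cite{ucb}. The instance for Theorem~\ref{thm:lower} combines layers, as in~\cite{bs}, with a hidden optimal set, as in~\cite{nw}. The main new tool is a potential weighted by a supermartingale (Lemma~\ref{lem:potential}). It requires no bound on the gains and allows them to rise after an observation.

\section{Method}

\subsection{Problem Formulation}
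Let $\Theta$ be the scene and $\X$ a set of $N$ views. Taking view $x$ returns a measurement $Y_x\sim p(\cdot\mid x,\Theta)$ with $\I(\Theta;Y_x)<\infty$. All measurements, including repeated ones, are independent given $\Theta$. Noiseless sensors are allowed. Logarithms are natural, and $|z|=\sum_x z(x)$ for $z\in\mathbb R_+^\X$.

A mission has $R$ rounds. In each round the robot fills $B$ slots before it sees any of that round's measurements, and we write $T=RB$. Slot $s$ receives an \emph{action} from a fixed finite family $\A_s$. An action is a multiset of views, identified with its count vector, and every view lies in some action. Two cases are of interest.
\begin{enumerate}
\item[(a)] \underline{Basic setting}: Every slot takes any one view. Here $B$ is the horizon $\Delta t$ of~\cite{he}.
\item[(b)] \underline{Team setting}: Slot $s$ is a robot, and $\A_s$ consists of the round trips that it can make from its base.
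\end{enumerate}

Let $\F_t$ be the history after round $t$. The \emph{expected gain} $r_t(A)$ of an action $A$ is the mutual information between $\Theta$ and fresh measurements $Y_A$, under the posterior given $\F_t$. It is a random variable, and we write $r_t(x)$ for a single view. As in~\cite{he}, the \emph{specific gain} of a measurement is the drop in posterior entropy that it actually causes. Entropies are assumed finite wherever specific gains are used. The robot's performance is
\[
V_t=\I(\Theta;\F_t),\qquad V=V_R,
\]
the expected sum of its specific gains. The benchmark $\OPT$ is the largest mutual information of a fixed plan with $R$ actions per slot.

The adversary chooses the prior and the sensor model. At each time $t=0,\dots,R$ it reports an $\F_t$-measurable estimate $\hat r_t(x)\ge0$ for every view. The robot knows only these estimates, its own measurements and their specific gains. For $\kappa\ge1$, the estimates are \emph{$\kappa$-accurate} if
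\begin{equation}\label{eq:acc}
\hat r_t(x)\ge r_t(x)\ \text{ for every view }x,\qquad
\sum_{x\in A}\hat r_t(x)\le\kappa\, r_t(A)\ \text{ for every action }A .
\end{equation}
In the basic setting this reads $r_t\le\hat r_t\le\kappa r_t$. \emph{Nothing is assumed about the overlap between different slots.} Even with $\kappa=1$, the summed estimates of a batch can exceed its gain by a factor $B$.

\begin{framed}
\noindent\textbf{Revised estimates are feedback about every view.} Consider the basic setting, and let round $t$ draw its views independently from a distribution $p_t$. The forecast $B\ip{p_t}{r_{t-1}}$ may be far too high. But the same sum, taken after the map is updated, errs on the safe side:
\[
V_t-V_{t-1}\ \ge\ B\,\E\ip{p_t}{r_t}.
\]
The right side is linear in $p_t$, and all its coefficients are estimated after the round, including those of views that were not taken. The robot should therefore learn which views will \emph{still} be informative after the batch.
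\end{framed}

\subsection{Selecting viewpoints with the product rule}
Fix a step size $\theta\in(0,1]$. We take $\theta=1$ except in Theorem~\ref{thm:learn}. Put
\begin{equation}\label{eq:par}
c=\frac{\log N}{\theta R},\qquad \rho=\frac{e^{-c}}{\kappa},\qquad \gamma=\frac{R}{R+\rho}.
\end{equation}
In the basic setting with $\theta=1$, the robot starts from the uniform distribution $p_1$, draws $B$ independent views from $p_t$ in round $t$, and sets
\begin{equation}\label{eq:basic}
p_{t+1}(x)=\gamma\,\frac{p_t(x)\,\hat r_t(x)}{\ip{p_t}{\hat r_t}}+\frac{1-\gamma}{N}.
\end{equation}
The first term multiplies together the successive estimates of a view. The second slowly forgets old ones.

In general, let $Q=\sum_s\operatorname{conv}\A_s\subset\mathbb R_+^\X$. Each point of $Q$ is the expected count vector of independent draws, one per slot. Let $\bar\mu(x)=\max_{\mu\in Q}\mu(x)$, and choose $\mu_1\in Q$ with $\mu_1\ge\bar\mu/N$, for example the average of one maximizer per view. In round $t$ the \textbf{product rule} fills the slots independently with expected counts $\mu_t$. It then computes
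\begin{align}
\mu_t^+&\in\operatorname*{argmax}_{\mu\in Q}\ \sum_x\mu_t(x)\,\hat r_t(x)\log\mu(x),\label{eq:fair}\\
\nu_t&=(1-\theta)\mu_t+\theta\mu_t^+,\qquad \mu_{t+1}=\gamma\nu_t+(1-\gamma)\mu_1,\label{eq:mix}
\end{align}
where $0\log0=0$. In the basic setting all slots use $p_t=\mu_t/B$. For $\theta=1$ this gives~\eqref{eq:basic}, unless all estimates vanish, in which case $\mu_t^+$ is arbitrary. Multiplying all estimates of a round by one positive number does not change the rule.

\subsection{Learning the estimates in hindsight}\label{sec:learn}
The robot may have only raw scores that are badly calibrated. As in~\cite{he}, suppose that the score of view $x$ at time $t$ falls in a bin $i_t(x)\in\{1,\dots,b\}$, and that specific gains of single measurements lie in $[-\beta,\beta]$. We work in the basic setting. In round $t$ the robot records the specific gain of its \emph{first} view $X_t$ under the bin $i_{t-1}(X_t)$. This gain is not affected by the rest of the batch. Let $n_t(i)$ be the number of records in bin $i$ after round $t$, and $\bar r_t(i)$ their mean, or $0$ if there are none. The \textbf{learned estimate} of a view $x$ in bin $i=i_t(x)$ is
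\begin{equation}\label{eq:ucb}
\hat r_t(x)=\sqrt\kappa\,\big(\bar r_t(i)+w_t(x)\big)_+,\qquad
w_t(x)=\frac{w}{\sqrt{\max\{1,n_t(i)\}}},\qquad w=\beta\sqrt{2\log(2bR^2)}.
\end{equation}

\section{Analysis}
The lemmas and the remaining proofs are in the Appendix. With the parameters~\eqref{eq:par}, define
\[
\delta=c\rho\le\frac1e,\qquad \sigma=1-\Big(1+\frac\rho R\Big)^{-R},\qquad \Gamma=\frac{1-\delta}{1+\delta}\,\sigma .
\]
Lemma~\ref{lem:gamma} shows that $\Gamma\ge\rho/5$ and $\Gamma\ge1-e^{-1/\kappa}-2c-1/R$.

\subsection{Bound on the information gathered with accurate single-view estimates}

\begin{theorem}\label{thm:main}
For every prior, every sensor model with conditionally independent measurements, and all $\kappa$-accurate estimates, the product rule with $\theta=1$ satisfies $V\ge\Gamma\cdot\OPT$. In particular,
\[
V\ \ge\ \max\Big\{1-e^{-1/\kappa}-\frac{2\log N+1}{R},\ \ \frac{N^{-1/R}}{5\kappa}\Big\}\,\OPT .
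\]
\end{theorem}
\begin{proof}
Let $Rv$ be the count vector of an optimal plan, so that $v\in Q$. Apply Lemma~\ref{lem:potential} with $v_t=v$, $\zeta_t(x)=v(x)r_t(x)$, $U=\OPT$ and $e_t=0$. The process $\zeta_t$ is a supermartingale by Lemma~\ref{lem:info}(a). Condition (i) is the first half of~\eqref{eq:acc}, and (ii) is Lemma~\ref{lem:info}(b). Condition (iii) follows from Lemma~\ref{lem:info}(c) and the second half of~\eqref{eq:acc}.
\end{proof}

In the basic setting with $r_0\le\beta$ we have $\OPT\le\beta T$. The shortfall from $(1-e^{-1/\kappa})\OPT$ is then at most $\beta B(2\log N+1)$, which does not grow with the length of the mission.

\begin{remark}[Teams]
Give each robot its own copy of the views. Then $Q$ is a product and~\eqref{eq:fair} separates, so the robots need to share only the map between rounds. The proof uses $N$ only through $\mu_1\ge\bar\mu/N$. Hence $N$ can be the largest number of views available to one robot, and the guarantee is independent of the team size. Overlap within one path is charged to $\kappa$. If each robot can compute the gain of its own path, then each path can be treated as one view, with $\kappa=1$.
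\end{remark}

\begin{remark}[Other benchmarks and objectives]\label{rmk:adaptive}
Suppose that no observation ever increases the expected gain of a view, which is adaptive submodularity~\cite{gk}. Then Theorem~\ref{thm:main} holds against the best fully adaptive policy with $R$ actions per slot. The theorem also holds for every monotone submodular set function that vanishes on the empty set, with $r_t$ the marginal gain at the current set and $V_t$ the expected value of that set.
\end{remark}

\subsection{Bound on regret with learned estimates}

\begin{theorem}\label{thm:learn}
In the setting of Section~\ref{sec:learn}, suppose that an unknown function $f^*$ on the bins satisfies $r_t(x)\le f^*(i_t(x))\le\sqrt\kappa\,r_t(x)$ for all $t$ and $x$. Then the product rule with $\theta=1/2$ and the estimates~\eqref{eq:ucb} satisfies
\[
\big(1-e^{-1/\kappa}\big)\OPT-V\ \le\ \beta B\,(4\log N+1)+29\,\beta\sqrt{b\,B\,T\log(2bR^2)} .
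\]
\end{theorem}

The function $f^*$ has to describe single views only. It need not be monotone, and it does not have to predict any overlap. The analysis covers the policy that is actually run, and it has no analogue of the factor $N^{\Delta t}$ in the bandit reduction of~\cite{he}.

\subsection{Bound for all policies}

\begin{theorem}\label{thm:lower}
Consider the basic setting. Let $\kappa\ge1$ be rational, $0<\eta\le1/2$, $B\ge R\eta^{-2}\log(2R/\eta)$ and $N>2T^2/\eta$. Put $q=\big(2T^2/(\eta N)\big)^{1/R}$. For every randomized policy there are a finite noiseless model and $\kappa$-accurate estimates with
\[
V\le\big(1-e^{-q/\kappa}+8\eta\big)\,\OPT .
\]
The policy may use all past estimates, its measurements and their specific gains, with unlimited computation.
\end{theorem}

\begin{remark}[Tightness]
Take $\kappa=1$, $\epsilon\le1/12$ and $\eta=\epsilon/8$, with $B$ as in Theorem~\ref{thm:lower} and $N\ge T^4$. Since $T\ge2/\eta$, we have $q\le N^{-1/(4R)}$. Also $e^{-q}\ge(2-q)/e$, so a guarantee of $1-1/e-\epsilon$ forces $q\ge1-2e\epsilon$. This gives
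\[
R\ \ge\ \frac{\log N}{44\,\epsilon},
\]
while $R\ge(2\log N+1)/\epsilon$ suffices by Theorem~\ref{thm:main}.

The bounds are also close when there are fewer rounds. Fix a rational $\kappa$ and let $R\to\infty$ with $(\log N)/R\to c\in(0,\infty)$, $B/(R\log R)\to\infty$ and $\log B=o(R)$. Every limit point of the best guaranteed ratio then lies in
\[
\Big[\frac{1-\delta}{1+\delta}\,(1-e^{-\rho}),\ \ 1-e^{-\rho}\Big],\qquad \rho=e^{-c}/\kappa,\quad\delta=c\rho .
\]
The ratio of the endpoints is below $2.2$, and it tends to $1$ both as $c\to0$ and as $c\to\infty$.
\end{remark}

\subsection{Bound for policies that use only the current estimate}

Call a policy in the basic setting \emph{memoryless} if, given the history, any two unvisited views with the same current estimate are equally likely to fill each slot. Such a policy may still use the past to decide which values of the estimate it prefers. With random tie-breaking, the class contains top-$B$ selection and the samplers of~\cite{kirsch}. It also contains the maximization of $\sum_s f(s,\hat r(x_s))$ for an improvement function $f$ as in~\cite{he}, however $f$ is fitted.

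\begin{theorem}\label{thm:memory}
For all $R$ and $B$ with $T\ge2$, there are a finite noiseless model with $N\le3T^6$ and $(1+1/T)$-accurate estimates on which every memoryless policy has
\[
V\le\Big(\frac1B+\frac5T\Big)\OPT .
\]
\end{theorem}

For fixed $B$, the guarantee of Theorem~\ref{thm:main} on this model tends to $1-1/e$ as $R\to\infty$. So for $B\ge2$, improvement functions of position and estimate lose a constant fraction of $\OPT$ that the product rule does not lose. The argument that they lack is each view's own past estimates.

\section{Conclusion}
With fixed candidates and conditionally independent measurements, a robot does not need joint information gains to approach the classical $1-1/e$ guarantee. Single-view gains and $O(\epsilon^{-1}\log N)$ map updates suffice, and for large batches and candidate sets this many are needed. The two kinds of hindsight serve different purposes. Realized gains calibrate the estimates of single views, while revised estimates deal with the correlations between views.

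Several questions remain open. Our two bounds differ by a constant factor when $R$ is comparable to $\log N$. We do not treat candidate sets that change with the robot's position, and overlap within a single path still enters through $\kappa$. Finally, the rule~\eqref{eq:basic} should be tested on learned maps, where the posterior is only approximate.

\section*{Appendix}

\begin{lemma}\label{lem:info}
The following hold for every policy.
\begin{enumerate}
\item[(a)] For each view $x$, the process $r_t(x)$ is a nonnegative supermartingale.
\item[(b)] A fixed plan with count vector $n$ has information at most $V_t+\E\ip{n}{r_t}$.
\item[(c)] If, given $\F_{t-1}$, the slots of round $t$ are filled independently with laws $\pi_{t,s}$, then
$V_t-V_{t-1}\ge\E\sum_s\sum_{A}\pi_{t,s}(A)\,r_t(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $O$ and $O'$ are independent given $\Theta$, then $\I(\Theta;O')=\I(\Theta,O;O')=\I(O;O')+\I(\Theta;O'\mid O)$. Hence
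\begin{equation}\label{eq:dr}
\I(\Theta;O'\mid O)\le\I(\Theta;O').
\end{equation}
This holds under any posterior. For (a), apply it given $\F_{t-1}$, with $O$ the actions and measurements of round $t$ and $O'$ a fresh measurement at $x$.

For (b), let $Y_n$ be fresh measurements for the plan. Then $\I(\Theta;Y_n)\le\I(\Theta;\F_t,Y_n)=V_t+\I(\Theta;Y_n\mid\F_t)$. The chain rule and~\eqref{eq:dr} bound the last term by $\E\ip{n}{r_t}$.

For (c), let $O_s$ be the action of slot $s$ together with its measurements. Given $(\Theta,\F_{t-1})$, the $O_s$ are independent. Let $O_s'$ be a further independent copy of $O_s$ under this conditioning. Then
\[
V_t-V_{t-1}=\sum_s\I(\Theta;O_s\mid\F_{t-1},O_{<s})=\sum_s\I(\Theta;O_s'\mid\F_{t-1},O_{<s})\ge\sum_s\I(\Theta;O_s'\mid\F_t),
\]
by the chain rule and~\eqref{eq:dr}. Given $\F_t$, the action in $O_s'$ has law $\pi_{t,s}$ and is independent of $\Theta$. So the $s$-th term on the right equals $\E\sum_A\pi_{t,s}(A)r_t(A)$.
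\end{proof}

A vector process is called a supermartingale if each coordinate is one.

\begin{lemma}\label{lem:thin}
Let $\zeta_1,\dots,\zeta_R\in\mathbb R_+^\X$ be a supermartingale, and let $m_1\ge\dots\ge m_R\ge0$ be numbers with $m_t\le\E|\zeta_t|$. Then there is a supermartingale $z_t$ with $0\le z_t\le\zeta_t$ and $\E|z_t|=m_t$.
\end{lemma}
\begin{proof}
Work backwards from $z_{R+1}=0$ and $m_{R+1}=0$. The vector $z_t'=\E[z_{t+1}\mid\F_t]$ satisfies $z_t'\le\zeta_t$ and $\E|z_t'|=m_{t+1}\le m_t$. Let $z_t$ be a convex combination of $z_t'$ and $\zeta_t$, with a deterministic coefficient, such that $\E|z_t|=m_t$. Then $z'_t\le z_t\le\zeta_t$.
\end{proof}

\begin{lemma}\label{lem:potential}
Run the product rule with any nonnegative estimates. Let $U\in\mathbb R$ and $e_1,\dots,e_R\ge0$. Suppose that there are $\F_t$-measurable $v_t\in Q$ and a supermartingale $\zeta_t\in\mathbb R_+^\X$ such that, for $t=1,\dots,R$,
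\begin{enumerate}
\item[(i)] $\zeta_t(x)\le v_t(x)\,\hat r_t(x)$ for all $x$;
\item[(ii)] $R\,\E|\zeta_t|\ge U-V_t$;
\item[(iii)] $\E\ip{\mu_t}{\hat r_t}\le\kappa\,(V_t-V_{t-1}+e_t)$.
\end{enumerate}
Then $V\ge\Gamma U-\sum_te_t$.
\end{lemma}
\begin{proof}
Since $V\ge0$ and $0\le\Gamma\le1$, we may assume $V<U$. Then $u_t=U-V_t$ is positive and nonincreasing. By (ii) and Lemma~\ref{lem:thin}, there is a supermartingale $0\le z_t\le\zeta_t$ with $\E|z_t|=u_t/R$. Define
\[
\ell_t(x)=\frac1\theta\log\frac{\bar\mu(x)}{\mu_t(x)},\qquad
\ell_t'(x)=\frac1\theta\log\frac{\bar\mu(x)}{\nu_t(x)},\qquad
\Phi_t=\E\ip{z_t}{\ell_t'},\qquad\Phi_0=cU,
\]
with $0\cdot\infty=0$. Both $\ell_t$ and $\ell_t'$ are nonnegative because $\mu_t,\nu_t\in Q$. Also $\ell_t$ is bounded, because $\mu_t\ge(1-\gamma)\mu_1$.

\emph{The multiplicative step.} Let $S=\{x:\hat r_t(x)>0\}$. By (i), $z_t$ vanishes outside $S$. The maximizer $\mu_t^+$ in~\eqref{eq:fair} is positive on $S$, and the derivative of the objective at $\mu_t^+$ towards $v_t$ is at most zero. Together with (i), this gives
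\begin{equation}\label{eq:kkt}
\sum_{x\in S}z_t(x)\frac{\mu_t(x)}{\mu_t^+(x)}\le\sum_{x\in S}\mu_t(x)\hat r_t(x)\frac{v_t(x)}{\mu_t^+(x)}\le\ip{\mu_t}{\hat r_t}.
\end{equation}
On $S$, concavity of the logarithm gives $\ell_t'\le\ell_t+\log(\mu_t/\mu_t^+)$. Moreover $\log a\le e^ca-1-c$ for all $a>0$. We multiply by $z_t$, sum over $S$ and take expectations. By~\eqref{eq:kkt}, (iii) and $\kappa e^c=1/\rho$,
\begin{equation}\label{eq:step1}
\Phi_t\le\E\ip{z_t}{\ell_t}-\frac{(1+c)u_t}{R}+\frac{u_{t-1}-u_t+e_t}{\rho}.
\end{equation}
In particular, $\Phi_t$ is finite.

\emph{The forgetting step.} We have $\ell_1\le cR$. For $t\ge2$, concavity and~\eqref{eq:mix} give $\ell_t\le\gamma\ell'_{t-1}+(1-\gamma)cR$. The vector $\ell'_{t-1}$ is nonnegative and $\F_{t-1}$-measurable, and $z_t$ is a supermartingale, so $\E\ip{z_t}{\ell'_{t-1}}\le\Phi_{t-1}$. Therefore
\begin{equation}\label{eq:step2}
\E\ip{z_t}{\ell_t}\le\gamma\Phi_{t-1}+(1-\gamma)cu_t\le\gamma\Phi_{t-1}+\frac{\rho c\,u_t}{R}.
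\end{equation}
This also holds for $t=1$, since $\E\ip{z_1}{\ell_1}\le cu_1$ and $u_1\le U$.

\emph{The recursion.} Insert~\eqref{eq:step2} in~\eqref{eq:step1} and multiply by $\gamma\rho$. Since $\gamma\rho/R=1-\gamma$, the quantity $W_t=u_t+\gamma\rho\Phi_t$ satisfies
\[
W_t\le\gamma W_{t-1}-(1-\gamma)(1-\rho)c\,u_t+\gamma e_t .
\]
We unroll this using $u_t\ge u_R$, $W_R\ge u_R$, $W_0\le(1+\delta)U$ and $\gamma^R=1-\sigma$. The result is
\[
D\,u_R\le(1-\sigma)(1+\delta)U+\sum_te_t,\qquad D=1+(1-\rho)c\sigma .
\]
Since $\sigma\le R(1-\gamma)\le\rho$, we have $1\le D\le1+\delta$. Since $\gamma^{-R}\ge1+\rho$, we have $\rho(1-\sigma)\le\sigma$, and so $\delta(1-\sigma)\le c\sigma$. Hence
\[
D-(1-\sigma)(1+\delta)=\sigma+(1-\rho)c\sigma-\delta(1-\sigma)\ge(1-\delta)\sigma .
\]
Thus $V=U-u_R\ge(1-\delta)\sigma U/D-\sum_te_t\ge\Gamma U-\sum_te_t$.
\end{proof}

\begin{lemma}\label{lem:gamma}
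$\Gamma\ge\rho/5$ and $\Gamma\ge1-e^{-1/\kappa}-2c-1/R$.
\end{lemma}
\begin{proof}
The first bound follows from $\sigma\ge\rho/(1+\rho)\ge\rho/2$ and $\delta\le1/e$. For the second, $\sigma\le1-1/e$ and $\delta\le c$ give $\Gamma\ge\sigma-2\delta\sigma\ge\sigma-1.3c$. Next, $R\log(1+\rho/R)\ge\rho-\rho^2/(2R)$ gives $\sigma\ge1-e^{-\rho}-1/(2R)$. Finally, the derivative of $e^{-\rho}$ with respect to $c$ is $\rho e^{-\rho}\le1/e$, so $e^{-\rho}\le e^{-1/\kappa}+c/e$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rmk:adaptive}}]
Run an adaptive policy on fresh measurements of the same scene. Let $U$ be its information and $n\in RQ$ its random count vector. Then $v_t=\E[n\mid\F_t]/R$ is a martingale in $Q$. Since $r_t\le r_{t-1}$ on every history, $\zeta_t(x)=v_t(x)r_t(x)$ is a supermartingale. Given $\F_t$ and any of the adaptive policy's earlier measurements, a view $x$ has expected gain at most $r_t(x)$. The chain rule therefore gives $U\le V_t+\E\ip{n}{r_t}=V_t+R\,\E|\zeta_t|$, and Lemma~\ref{lem:potential} applies as before. For a monotone submodular function, the proof of Lemma~\ref{lem:info} goes through with telescoping in place of the chain rule and diminishing returns in place of~\eqref{eq:dr}. Nothing else about the objective is used.
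\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:learn}}]
Given $\F_{t-1}$ and $X_t$, the record made in round $t$ lies in $[-\beta,\beta]$ and has mean $r_{t-1}(X_t)$. Fix a bin and $1\le n\le R$. By the Azuma--Hoeffding inequality, the probability that the bin receives $n$ records, and that their average differs from the average of their conditional means by more than $w/\sqrt n$, is at most $2e^{-w^2/(2\beta^2)}=1/(bR^2)$. Let $G_t\in\F_t$ be the event that no such deviation has occurred by time $t$. These events decrease, and $\Prob(G_t)\ge1-1/R$.

All conditional means in bin $i$ lie in $[f^*(i)/\sqrt\kappa,f^*(i)]$. Hence, on $G_t$,
\[
r_t(x)\le\hat r_t(x)\le\kappa\big(r_t(x)+2w_t(x)\big)\quad\text{for all }x.
\]
For a bin without records this holds because $r_t(x)\le\beta\le w$. Off $G_t$ we still have $\hat r_t(x)\le\kappa(\beta+w_t(x))$.

Let $Rv$ be the count vector of an optimal plan, and put $\zeta_t(x)=v(x)r_t(x)\mathbf 1_{G_t}$. This is a supermartingale, and it satisfies condition (i) of Lemma~\ref{lem:potential}. By Lemma~\ref{lem:info}(b) and $\ip{v}{r_t}\le\beta B$, condition (ii) holds with $U=\OPT-\beta B$. By Lemma~\ref{lem:info}(c), condition (iii) holds with $e_t=2\,\E\ip{\mu_t}{w_t}+\beta B/R$.

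Since $\theta=1/2$ and $\gamma\ge1/2$, we have $\mu_t\le4\mu_{t+1}$. So $\E\ip{\mu_t}{w_t}\le4B\,\E\,w_t(X_{t+1})$ for $t<R$. A bin that ends with $n$ records contributes at most $2w\sqrt n$ to $\sum_{t<R}w_t(X_{t+1})$. By Cauchy--Schwarz, this sum is at most $2w\sqrt{bR}$. Also $\ip{\mu_R}{w_R}\le Bw$. Therefore
\[
\beta B+\sum_te_t\le16Bw\sqrt{bR}+2Bw+2\beta B\le20Bw\sqrt{bR}\le29\beta\sqrt{bBT\log(2bR^2)}.
\]
The theorem now follows from Lemmas~\ref{lem:potential} and~\ref{lem:gamma}, with $c=2(\log N)/R$ and $\OPT\le\beta BR$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The assumptions imply $\eta B\ge1$ and $2/T\le\eta$. We construct a random model and average over it.

\emph{Labels.} Give each view an independent label $L\in\{1,\dots,R+2\}$, where $\Prob(L>j)=q^j$ for $0\le j\le R$ and $\Prob(L=R+2)=q^R\eta/T$. Views with label $R+2$ are \emph{good}. Those with label $j\le R+1$ are the \emph{decoys of layer $j$}. The number of good views has mean $2T$ and variance at most $2T$. So it is less than $T$ with probability at most $2/T\le\eta$. For $j\le R+1$ define
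\[
\bar C_j=B\sum_{t=1}^{j-1}\Prob(L=j\mid L\ge t),\qquad C_j=\lceil\bar C_j+\eta B\rceil .
\]
Since $\Prob(L>t\mid L\ge t)=q$ for $t\le R$,
\begin{equation}\label{eq:cap}
\sum_jC_j\le qT+(R+1)(\eta B+1)\le(q+4\eta)T .
\end{equation}
For a set with $k$ good views and $n_j$ decoys of layer $j$, let $n=\sum_j\min\{n_j,C_j\}$. Layer $j$ is \emph{saturated} if $n_j\ge C_j$.

\emph{The model.} Let $\alpha=1/(\kappa T)$ and $\psi(n)=(1-\alpha)^n$ for $0\le n\le T$. Extend $\psi$ to larger integers with its last slope, truncating at zero. We build a model in which, on any run, the posterior entropy is
\begin{equation}\label{eq:ent}
H(\Theta)\,(1-k/T)_+\,\psi(n),
\end{equation}
where $k$ and $n$ refer to the set of visited views.

Since $\psi$ is convex and eventually zero, $\psi(n)=\sum_{m\ge1}d_m(m-n)_+$. Here the second differences $d_m$ are nonnegative rationals, and finitely many are nonzero. Let $d$ be a common denominator and $\mathbb K$ a large finite field. The scene $\Theta$ consists of independent uniform matrices over $\mathbb K$, of which $d\,d_m$ have size $T\times m$.

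Before drawing the labels, fix Vandermonde vectors $a_x\in\mathbb K^T$ for $x\in\X$, so that any $T$ of them are independent. For each pair $(x,j)$, likewise fix a Vandermonde vector in the $j$-th summand of $\bigoplus_j\mathbb K^{C_j}$. A family with $n_j$ such vectors in summand $j$ has rank $n$. For each $m$ with $d_m>0$, apply a generic linear map to $\mathbb K^m$, and call the images $h^m_{x,j}$. If $\mathbb K$ is large enough, the map can be chosen so that every such family has image of rank $\min\{m,n\}$.

For every $T\times m$ matrix $Z$ in the scene, a good view $x$ returns $a_x^\top Z$, and a decoy $x$ of layer $j$ returns $Zh^m_{x,j}$. The posterior of $Z$ is then uniform on an affine space of dimension $(T-k)_+(m-n)_+$. Summing over the matrices gives~\eqref{eq:ent}. We measure information in units of $H(\Theta)$. Since~\eqref{eq:ent} depends only on the visited set, $V\le\OPT$ always. If there are at least $T$ good views, then $\OPT=1$.

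\emph{The estimates.} Report the true gain for good views and $\kappa$ times the true gain for decoys. This is $\kappa$-accurate. Suppose that $k=0$ at the start of a round. Then an unvisited good view has gain $\psi(n)/T$, and an unvisited decoy of an unsaturated layer has gain $\alpha\psi(n)$. Both are reported as $\psi(n)/T$. All other views are reported as $0$.

\emph{What the policy learns.} Say that a run \emph{fails} if it visits a good view, or if some layer $j$ is saturated by the visits of rounds $1,\dots,j-1$. Consider a modified game. Before round $t$ it reports $\psi(n)/T$ for every unvisited view that has label at least $t$ or lies in an unsaturated layer, and $0$ for every other view. The two games agree through the round of the first failure, so they fail with the same probability.

In the modified game, everything that the policy knows before round $t$ is determined by its own randomness, the scene, the labels of visited views, and the labels that are less than $t$. Given all of these, the remaining labels are independent with the law of $L$ conditioned on $L\ge t$. Reveal the labels of the chosen views one at a time. Each choice is a new good view with conditional probability at most $\eta/T$. So some good view is visited with probability at most $\eta$. A choice in round $t<j$ is a new member of layer $j$ with conditional probability at most $\Prob(L=j\mid L\ge t)$. These bounds sum to $\bar C_j$ over at most $T$ choices. By the Azuma--Hoeffding inequality, layer $j$ is saturated in rounds $1,\dots,j-1$ with probability at most $e^{-2\eta^2B^2/T}\le(\eta/2R)^2$. Summing over the $R+1$ layers, the run fails with probability at most $2\eta$.

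\emph{The bound.} On a run that does not fail, $k=0$ and $n\le T$. By~\eqref{eq:cap}, its information is
\[
1-(1-\alpha)^n\le1-e^{-\alpha n}+n\alpha^2\le1-e^{-q/\kappa}+5\eta .
\]
We add $2\eta$ for failure and $\eta$ for a shortage of good views. The mean of $V/\OPT$ over the labels is then at most $1-e^{-q/\kappa}+8\eta$, and some labeling attains this bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:memory}}]
Let $M=T^2+T$. The scene consists of independent variables $Z_1,\dots,Z_T$ and \emph{pointers} $J_2,\dots,J_{R+1}$, all uniform on $\{1,\dots,M\}$. Put $J_1=1$. There are $T$ good views, and the $i$-th returns $Z_i$. For each $d\le R$ and $j\le M$ there are $T^3$ identical views of type $(d,j)$. They return $J_{d+1}$ if $J_d=j$, and a blank otherwise. Thus $N=T+RMT^3\le3T^6$ and $\OPT\ge T\log M$.

At the start of a round, let $d$ be the largest index such that $J_1,\dots,J_d$ are all known. Call the views of type $(d,J_d)$ \emph{active}. An \emph{accident} is the choice in that round of a good view, or of a view of type $(d',J_{d'})$ with $d'>d$. Before the first accident, $d$ grows by at most one per round, so $d\le R$ at the start of each round. The active views are then unvisited. The later pointers are independent, and each is uniform on the values that blanks have not excluded, of which there are at least $M-T=T^2$.

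The active views therefore have gain between $\log T^2$ and $\log M$. Before the first accident, report $\log M$ for them. Report exact gains in all other cases. These estimates are $(1+1/T)$-accurate.

Before the first accident, the $T$ good views and the $T^3$ active views have the same estimate. A memoryless policy thus fills a slot with a good view with probability at most $T^{-2}$. It hits the value of a later pointer with probability at most $T^{-2}$. So an accident occurs with probability at most $2/T$.

Without an accident, the robot learns at most $R$ pointers. Blanks exclude at most $T$ values in all, which lowers the entropy of the other pointers by at most $\log(M/(M-T))\le\log M$. With an accident, the entropy falls by at most $H(\Theta)\le2T\log M$. Hence $V\le(R+5)\log M\le(1/B+5/T)\OPT$.
\end{proof}

\end{document}
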